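# The Limits of Open-Loop Assignment in a Simple Offloading System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual-mode offloading system of Jeff and Modiano, Poisson jobs receive exponential service at a local server and then at a cloud server. Each server is statically partitioned between two service modes, and each job's mode is drawn independently. We determine how much can be gained by using an arbitrary assignment sequence, chosen without observing queues, service times or arrival times. For every system and stable load, no such sequence reduces the mean delay below 3/4 of their optimum, or below 3/4 of their tunable-mode lower bound. The constant is best possible in both statements. We also show that, when the partition is optimized together with the sequence, a periodic sequence is optimal at every stable load. In throughput-efficient systems at load $1-\varepsilon$, its period is $O(\varepsilon^{-2}\log(1/\varepsilon))$. If the load-balancing share of such a system is irrational, the optimal share jumps infinitely often as the load increases.

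## I. Introduction

An offloading system must decide how each job's computation is divided between a user device and the cloud. When queue information is expensive to collect, this decision is planned in advance. Jeff and Modiano [1] study such plans for two service modes. They optimize an assignment probability together with a partition of each server, bound the delay below by that of a *tunable-mode* system, and show that the optimum breaks away from a single mode as the load grows. Their paper [2] treats queue-aware assignment in a related model.

A plan need not consist of independent coin tosses. Hajek [3] and Altman, Gaujal and Hordijk [4] showed that evenly spaced, or *Sturmian*, sequences are optimal for two destinations with given traffic shares. This leaves the best shares and the size of the gain undetermined. For two exponential queues with fixed rates, Gaujal, Hyon and Jean-Marie [5] computed the optimal share and observed fractal behavior. Deterministic tandem lines are treated in [6], and [7, Sec. 2.1] refers to special cases with rational optima. For any number of parallel single-server exponential queues, Anselmi and Gaujal [8] proved that the gain over independent routing is at most a factor of two.

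The offloading system differs from parallel exponential queues in two ways. Each mode has a second queue, whose input is in general neither Poisson nor renewal. The service rates are also decision variables, since the modes share both servers.

*Remark (Scope).* As in [1], the partition is constant in time. Our policies cannot read a clock or observe the queues. A clock can give further gains in related models [9].

Our goal is to determine how far the results of [1] can be improved within this class. We first prove that the worst-case gain, over all systems and loads, is exactly a factor of $4/3$. The main step is a lower bound for a two-queue line that holds at every load. We then prove that optimizing the partition makes every optimal share rational, with denominators bounded on each compact range of positive stable loads. With a frozen partition, by contrast, the optimal share must pass through irrational values in order to change.

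Section II gives the model, and Section III reduces the problem to three variables. Section IV proves the lower bound, and Section V proves periodicity. Section VI evaluates systems that approach the bound, and Section VII concludes. The supporting lemmas are proved in the appendices.

## II. System Model

Jobs arrive as a Poisson process of rate $\lambda$. In the canonical form of [1], the full-capacity local and cloud rates of mode $i\in\{1,2\}$ are
$$\mu_{li}=\frac{\mu_0}{f_i},\qquad \mu_{ci}=\frac{K\mu_0}{1-f_i},\qquad 0<f_1<f_2<1,\quad K>1.$$
Write $\bar z=1-z$. Mode 1 receives fractions $\alpha$ and $\beta$ of the two servers, and mode 2 receives the rest. Each mode thus has a *line* of two first-come-first-served queues with independent exponential service times. In units of $\lambda$, their rates are
$$(a_1,b_1)=(\alpha\mu_{l1},\beta\mu_{c1})/\lambda,\qquad (a_2,b_2)=(\bar\alpha\mu_{l2},\bar\beta\mu_{c2})/\lambda .$$

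### A. Independent Assignment

If modes are drawn independently with probabilities $p_1=p$ and $p_2=\bar p$, the mean delay satisfies
$$\lambda T_{\rm DM}(p,\alpha,\beta)=\sum_{i=1}^2\Big(\frac{p_i}{a_i-p_i}+\frac{p_i}{b_i-p_i}\Big).\tag{1}$$
An unused line contributes zero, and an unstable line contributes $\infty$. Let $T^*_{\rm DM}(\lambda)$ be the minimum over $p,\alpha,\beta$.

By [1, Theorem 2], $T^*_{\rm DM}$ is finite for $\lambda<\lambda_{\max}=\min\{\mu_{l1},\mu_{c2},(K+1)\mu_0\}$. By [1, Proposition 1 and Theorem 1], it is at least the optimal delay $T^*_{\rm TM}$ of a single mode with a freely chosen local fraction, and
$$T^*_{\rm TM}(\lambda)=\frac{2\lambda-(\sqrt K-1)^2\mu_0}{\lambda((K+1)\mu_0-\lambda)}\qquad\text{for }\lambda>(K-\sqrt K)\mu_0.\tag{2}$$
A system is *throughput-efficient* if $f_1<1/(K+1)<f_2$. It then has $\lambda_{\max}=(K+1)\mu_0$, and the share of mode 1 that balances the servers is
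$$p_\infty=\frac{f_2-1/(K+1)}{f_2-f_1}\in(0,1).$$

### B. Open-Loop Assignment

**Definition 1.** An *open-loop policy* consists of a fixed partition $(\alpha,\beta)$ and a possibly random sequence $u_1,u_2,\ldots\in\{0,1\}$, independent of the arrival and service processes. Job $k$ uses mode 1 if $u_k=1$, and mode 2 otherwise.

The system starts empty. Let $t_k$ be the $k$th arrival time and $Q(t)$ the number of jobs present. The *delay* of a policy is
$$\liminf_{m\to\infty}\frac1m\,\mathbb E\int_0^{t_{m+1}}Q(t)\,dt,$$
and $T^*_{\rm OL}(\lambda)$ is its infimum over open-loop policies. Independent assignment is open-loop, so $T^*_{\rm OL}\le T^*_{\rm DM}$.

## III. Preliminary Analysis

### A. Cost of One Line

Scale time so that the arrival rate is one, and look backward from an observation instant. Let $\tau_1<\tau_2<\cdots$ be the ages of past arrivals, with $\tau_0=0$. Let $S_a$ and $S_b$ be independent Poisson processes of rates $a$ and $b$, counting potential local and cloud completions backward in time. Define
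$$Y_n=\min_{0\le s\le\tau_n}\{S_b(s)+S_a(\tau_n)-S_a(s)\}.$$
Suppose that $U_n$ of the last $n$ arrivals entered the line. Applying the single-queue reflection formula twice shows that the line holds
$$\max_{n\ge0}\,(U_n-Y_n)\tag{3}$$
jobs. The integers $Y_n$ are nondecreasing in $n$, and adding service points cannot decrease them. Splitting the minimum at $\tau_m$ gives
$$Y_{m+n}\ge Y_m+\hat Y_n,\tag{4}$$
where $\hat Y$ is the copy of $Y$ built from the points after $\tau_m$. It is independent of the points up to $\tau_m$.

For $p\in[0,1]$, define
$$M(p)=\sup_{n\ge0}(pn-Y_n),\qquad N(p;a,b)=\mathbb E\,M(p),$$
$$F(p,\alpha,\beta)=N(p;a_1,b_1)+N(\bar p;a_2,b_2).$$
The function $N$ is convex in $p$, vanishes at $p=0$, and is nonincreasing in $a$ and $b$. It is infinite if $p>0$ and $p\ge\min(a,b)$, because $Y_n\le\min\{S_a(\tau_n),S_b(\tau_n)\}$.

### B. Reduction to Three Variables

The optimality of Sturmian sequences is due to [3], [4]. We include a short proof because we need the explicit formula.

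**Proposition 1.** Every open-loop policy has delay at least $F(p,\alpha,\beta)/\lambda$ for some limit point $p$ of $m^{-1}\sum_{k\le m}\mathbb Eu_k$. Equality holds for
$$u_k=\lfloor pk+\theta\rfloor-\lfloor p(k-1)+\theta\rfloor,\qquad \theta\sim\mathrm{Unif}[0,1).\tag{5}$$
Consequently $\lambda T^*_{\rm OL}=\min F$, and the minimum is attained.

*Proof.* By memorylessness, $\lambda\,\mathbb E\int_{t_k}^{t_{k+1}}Q(t)\,dt=\mathbb EQ(t_{k+1}-)$. At time $t_{k+1}-$, the content of each line is given by (3) with $n\le k$, and $U$ is independent of $Y$.

Choose a subsequence of $m$ that realizes the lower limit and along which the expected share tends to $p$. For fixed $n$, the average of $\mathbb EU_n$ over $k\le m$ tends to $p_in$ in line $i$. Restrict (3) to $n\le L$, apply Jensen's inequality, and let $L\to\infty$. This gives the lower bound.

Under (5), the counts in the two lines are $\lceil pn-\theta_k\rceil$ and $\lfloor\bar pn+\theta_k\rfloor$, where $\theta_k=pk+\theta \bmod 1$ is uniform. Since $Y_n$ is an integer, the rounding commutes with the maximum in (3). Averaging over $\theta_k$ then removes it. Line $i$ therefore has mean content $\mathbb E\max_{n\le k}(p_in-Y_n)$, which increases to $N(p_i;a_i,b_i)$.

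These truncated expectations are continuous on $[0,1]^3$. Hence $F$ is lower semicontinuous and has a minimizer. ∎

Applying the same Jensen inequality to independent assignment gives
$$N(p;a,b)\le \frac p{a-p}+\frac p{b-p}\qquad\text{for }p<\min(a,b).\tag{6}$$
Weber's theorem [10] states that, for any arrival sequence, the law of the departure process of an initially empty line of exponential servers does not depend on their order. Hence $N(p;a,b)=N(p;b,a)$.

## IV. Delay Lower Bound

**Theorem 1 (Sharp Open-Loop Bound).** For every dual-mode system and every $0<\lambda<\lambda_{\max}$,
$$T^*_{\rm OL}(\lambda)\ \ge\ \tfrac34\,T^*_{\rm DM}(\lambda)\ \ge\ \tfrac34\,T^*_{\rm TM}(\lambda).$$
The infima of $T^*_{\rm OL}/T^*_{\rm DM}$ and $T^*_{\rm OL}/T^*_{\rm TM}$ over all systems and loads both equal $3/4$, even among throughput-efficient systems.

Sharpness is proved in Section VI. The inequality rests on the following lemma, proved in Appendix A.

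**Lemma 1 (Line Bound).** Let $0<p\le1$ and $p<\min(a,b)$. Put $x=p/(a-p)$ and $y=p/(b-p)$. Then
$$N(p;a,b)\ \ge\ \frac{1+p}2\,(x+y)+\frac{\min(x,y)}{36}\,\mathbf 1\{p\le\tfrac12\}.$$

*Proof of the inequality in Theorem 1.* Fix $(p,\alpha,\beta)$ with $F<\infty$. We find an independent assignment, with the same partition, whose cost (1) is at most $\frac43F$. Relabel the lines so that $p\le1/2$. If $p=0$, Lemma 1 applied to line 2 suffices, so assume $p>0$.

For $s\in[0,p]$, consider (1) with share $s$ in line 1. Let $x(s)\ge y(s)$ be the two terms of line 1, and let $Z(s)$ be the sum of the two terms of line 2. Fix the weights $c_1=(1+p)/2$ and $c_2=(2-p)/2$, and set
$$\Phi(s)=c_1\big(x(s)+y(s)\big)+\tfrac1{36}\,y(s)+c_2Z(s).$$
Let $s$ minimize $\Phi$ on $[0,p]$. By Lemma 1, $F\ge\Phi(p)\ge\Phi(s)$. With $t=\sqrt{4(1-2p)/3}$, we have
$$\Phi(s)-\tfrac34(x+y+Z)=\tfrac3{16}t^2(Z-x-y)+\tfrac1{36}y.\tag{7}$$
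It remains to show that (7) is nonnegative. This is immediate if $s=0$, since then $x=y=0$.

If $s>0$, then $\Phi'(s)\le0$. Put $\phi(z)=z(1+z)$. Differentiation gives $x'=\phi(x)/s$ and $y'=\phi(y)/s$. Since $\phi$ is superadditive, $-Z'\le\phi(Z)/(1-s)$. Using $s\le p$, we obtain
$$\phi(Z)\ge\frac{c_1(1-p)}{c_2\,p}\big(\phi(x)+\phi(y)\big).$$
The prefactor equals $1+\frac{1-2p}{p(2-p)}$, which is at least $1+t^2$. By Cauchy–Schwarz and $1+t^2\ge\max(1,t)$,
$$(1+t^2)\big(\phi(x)+\phi(y)\big)\ge\phi(x+ty).$$
Hence $Z\ge x+ty$, and (7) is at least $y\big[\frac1{36}-\frac3{16}t^2(1-t)\big]$. This is nonnegative because $t^2(1-t)\le4/27$ for $t\ge0$. ∎

### A. Interpretation

By Lemma 1, even spacing can at best multiply the cost of a line with share $p$ by $(1+p)/2$. This factor is below $3/4$ for the minority line and above $3/4$ for the majority line. The proof shows that, once the independent policy adjusts its share, the majority line carries enough of the cost to offset the minority line's larger gain. The offset can fail when the minority line has two comparably congested queues, and the term $\min(x,y)/36$ covers that case.

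### B. System Design Considerations

The proof never changes the partition. The factor $3/4$ therefore also holds when the partition is constrained, and for routing between any two fixed lines of two exponential servers. A saving of more than 25% requires more information or a different way of sharing the servers.

## V. Optimal Assignment Strategy

Call $p$ an *optimal share* at load $\lambda$ if $(p,\alpha,\beta)$ minimizes $F$ for some partition. By Proposition 1, if an optimal policy has a long-run expected share, that share is optimal in this sense. When $p=j/q$, the sequence (5) repeats after $q$ jobs.

**Theorem 2 (Periodicity at Every Load).** Fix a dual-mode system.

1. For every compact set of loads in $(0,\lambda_{\max})$, the optimal shares at those loads are rational with bounded denominators. In particular, a periodic sequence is an optimal open-loop assignment at every $\lambda\in(0,\lambda_{\max})$.
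2. If the system is throughput-efficient and $\lambda=(1-\varepsilon)\lambda_{\max}$, then, as $\varepsilon\downarrow0$, every optimal share equals $p_\infty+O(\varepsilon)$ and has denominator $O(\varepsilon^{-2}\log(1/\varepsilon))$. The constants depend on the system.

The proof uses two lemmas, established in Appendix B, and a proposition.

**Lemma 2 (Tail Bound).** If $0\le p\le1$, $0<\sigma\le1$ and $a,b\ge p+\sigma$, then
$$\mathbb P(Y_n\le pn)\le4(n+1)e^{-\sigma^2n/24}.$$
Moreover, $N(\cdot\,;a,b)$ is $C_0\sigma^{-6}$-Lipschitz on $[0,p]$, for an absolute constant $C_0$.

Fix $H\ge1$ and $0<\sigma\le1/(2H)$. Call $(p,a,b)$ *regular* if $p\in[0,1]$, $a,b\in[1/H,H]$ and $a,b\ge p+\sigma$.

**Lemma 3 (Sensitivity).** There is $C=C(H)\ge1$ such that the following hold whenever all triples involved are regular.

(a) Let $p_-<p_+$ be consecutive among the fractions in $[0,1]$ with denominator at most $L$. Let $D=p_+-p_-$ and $p=\omega p_++\bar\omega p_-$, with $\omega\in[0,1]$. Then
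$$\omega N(p_+;a,b)+\bar\omega N(p_-;a,b)-N(p;a,b)\le\omega\bar\omega D\,\sigma^{-C}e^{-\sigma^2L/48}.$$

(b) $N(p;a,b+h)-2N(p;a,b)+N(p;a,b-h)\le\sigma^{-C}h^2$.

(c) For $p<p'$ and $h>0$,
$$[N(p';a,b)-N(p';a,b+h)]-[N(p;a,b)-N(p;a,b+h)]\ge\sigma^C(p'-p)h.$$

**Proposition 2.** Let $(p,\alpha,\beta)$ minimize $F$. Suppose that, for $i=1,2$,
$$a_i,b_i\in[2/H,H/2],\qquad a_i,b_i\ge p_i+3\sigma,\qquad \mu_{ci}/\lambda\in[1/H,H].$$
Then $p$ is a fraction with denominator at most $L=\lceil C'\sigma^{-2}\log(1/\sigma)\rceil$, where $C'$ depends only on $H$.

*Proof.* Suppose not. Then $p=\omega p_++\bar\omega p_-$ as in Lemma 3(a), with $0<\omega<1$ and $L^{-2}\le D\le L^{-1}\le\sigma$. Keep $\alpha$ fixed and omit it from the notation. Moving the share to $p_\pm$ and changing $\beta$ by at most $\sigma/H$ keeps the partition feasible and both lines regular. Below, $C$ is enlarged to absorb factors that depend only on $H$.

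Let $G_\pm=F(p_\pm,\beta)-\min F\ge0$. Apply Lemma 3(a) to both lines and use $\omega\bar\omega\le\min(\omega,\bar\omega)$. This gives
$$G_++G_-\le D\,\sigma^{-C}e^{-\sigma^2L/48}.\tag{8}$$

Next let $\Delta_\pm(h)=F(p_\pm,\beta+h)-F(p_\pm,\beta)$, and take $0<h\le\sigma/H$. Raising $\beta$ helps line 1 more at $p_+$ than at $p_-$, and it hurts line 2 less. Quantitatively, Lemma 3(c) and (b) give
$$\Delta_+(h)\le\Delta_-(h)-\sigma^CDh,\qquad \Delta_-(h)+\Delta_-(-h)\le\sigma^{-C}h^2.$$
Global optimality implies $G_+\ge-\Delta_+(h)$ and $G_-\ge-\Delta_-(-h)$. Choosing $h=\sigma^{2C}D/2$ yields
$$G_++G_-\ge\sigma^CDh-\sigma^{-C}h^2=\sigma^{3C}D^2/4.$$
Together with (8), this gives $e^{\sigma^2L/48}\le4L^2\sigma^{-4C}$. Since $\sigma\le1/2$, that is false when $C'$ is large enough. ∎

*Proof of Theorem 2.* Write $s_i=\min(a_i,b_i)-p_i$ for the slack of line $i$ at a minimizer. When $p_i>0$, Lemma 1 gives
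$$\min F\ge N(p_i;a_i,b_i)\ge\frac{p_i}{2s_i}.\tag{9}$$

*Part 1.* On a compact set of loads, $\min F\le\lambda T^*_{\rm DM}\le F_0$ for some constant $F_0\ge1$. The shares $0$ and $1$ need no argument, so relabel the lines to have $0<p_1\le1/2$. By (9), $s_2\ge2\sigma_0$, where $\sigma_0=1/(8F_0)$.

Move a small share $t$ from line 1 to line 2. By convexity, $N(0;a_1,b_1)=0$ and (9), this saves at least $t/(2s_1)$ in line 1. By Lemma 2, it costs at most $C_0\sigma_0^{-6}t$ in line 2. Optimality forces $s_1\ge\sigma_0^6/(2C_0)$. Both slacks, and hence all four rates, are thus uniformly bounded below. The rates are also bounded above, so Proposition 2 applies with one choice of $H$ and $\sigma$.

*Part 2.* Put $f(p)=pf_1+\bar pf_2$. Finiteness of $F$ requires $\lambda f(p)\le\mu_0$ and $\lambda(1-f(p))\le K\mu_0$, so $p=p_\infty+O(\varepsilon)$. For small $\varepsilon$, both shares and all four rates are therefore bounded away from zero.

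Independent assignment with share $p_\infty$ and a partition proportional to load gives all four queues utilization $1-\varepsilon$. Hence $\min F\le4/\varepsilon$, and (9) gives $s_i\ge p_i\varepsilon/8$. Proposition 2 now applies with fixed $H$ and with $\sigma$ proportional to $\varepsilon$. ∎

### A. Breakaway Behavior

**Corollary 1.** In a throughput-efficient system with irrational $p_\infty$, every selection $p^*(\lambda)$ of optimal shares has infinitely many discontinuities, accumulating at $\lambda_{\max}$. If $p_\infty$ is a quadratic irrational, the denominator of $p^*$ at load $(1-\varepsilon)\lambda_{\max}$ is $\Omega(\varepsilon^{-1/2})$.

*Proof.* A rational-valued function that is continuous on $(\lambda_1,\lambda_{\max})$ is constant there, so it cannot converge to $p_\infty$. A quadratic irrational satisfies $|p_\infty-j/q|\ge c/q^2$ for some $c>0$, whereas $|p^*-p_\infty|=O(\varepsilon)$. ∎

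### B. Interpretation

Between neighboring fractions of denominator at most $L$, the cost is affine in $p$ up to an error exponentially small in $L$. Letting the partition follow the share gives a concave correction of inverse-polynomial size, which pushes the minimum to an endpoint. This resembles the distinction between "devil's" and "harmless" staircases in modulated crystals [11].

The freedom to choose the partition is essential. Let $p=j/q\in(0,1)$ be a stable share for a line. The event $Y_1=Y_q=j$ has positive probability, and by (15) below so does the event that $M(p)=0$ for the points after $\tau_q$. On their intersection, both $n=0$ and $n=q$ maximize $pn-Y_n$. Thus $N$ has a corner at every such rational and is strictly convex where finite.

For a frozen partition, the optimal share is therefore unique. Since $F$ is lower semicontinuous, and continuous at stable points by Lemma 2, that share varies continuously with $\lambda$. Unless it is constant, it takes irrational values.

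## VI. Performance Evaluation

We complete the proof of Theorem 1 by evaluating an example in closed form. For small $r>0$, take
$$\mu_0=1,\quad K=1+r,\quad f_1=r^2,\quad f_2=1-r^2,\qquad \alpha=r,\quad\beta=1-r,$$
and alternate between the modes. This system is throughput-efficient. The actual service rates are $(1/r,\,1)$ in line 1 and $(1/(1+r),\,(1+r)/r)$ in line 2.

Fix $\lambda=2\rho<2$ and let $r\to0$. By Weber's theorem, we may place the slower server first in each line. The faster queue is then fed by a subset of a Poisson process of rate at most one, so its mean content is $O(r)$.

The slower queue tends to an $E_2/M/1$ queue with utilization $\rho$. By the standard $GI/M/1$ formula, its mean content is $1/\gamma$, where $\gamma>0$ solves $\rho=(4+\gamma)/(2+\gamma)^2$. Meanwhile, (2) gives $\lambda T^*_{\rm TM}\to2\rho/(1-\rho)$. The ratio of the alternating policy's delay to $T^*_{\rm TM}$ therefore tends to
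$$\frac{1-\rho}{\rho\gamma}=\frac{3+\gamma}{4+\gamma}.$$

| $\gamma$ | $4$ | $1$ | $1/2$ | $1/10$ | $\to0$ |
|---|---|---|---|---|---|
| Load $\rho$ | $2/9$ | $5/9$ | $18/25$ | $410/441$ | $\to1$ |
| Delay ratio | $7/8$ | $4/5$ | $7/9$ | $31/41$ | $\to3/4$ |

Since $T^*_{\rm OL}/T^*_{\rm DM}\le T^*_{\rm OL}/T^*_{\rm TM}$, both infima in Theorem 1 equal $3/4$. ∎

In particular, the tunable-mode bound of [1] can be beaten without any queue information.

## VII. Conclusion

With a static partition, open-loop assignment can save up to one quarter of the optimal delay in [1], and never more. Optimizing the partition makes a periodic sequence optimal at every stable load. Two questions remain open. We do not know whether the factor $3/4$ survives when the dispatcher observes arrival times. For quadratic irrational $p_\infty$, our bounds on the period near capacity also leave a gap between $\varepsilon^{-1/2}$ and $\varepsilon^{-2}\log(1/\varepsilon)$.

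## Appendix A: Proof of Lemma 1

By symmetry, assume $a\le b$, so that $x\ge y$. It suffices to treat $a<b$, since the case $a=b$ follows by monotonicity in $b$. Put $A=a/p$ and $B=b/p$.

### A. Reduction to Renewal Input

Let $T$ be the stationary mean sojourn time in a line with rates $A,B$ and independent Gamma interarrival times of shape $1/p$ and mean one. We show that
$$N(p;a,b)\ge T.\tag{10}$$
Gamma comparisons of this kind were used for single queues in [12] and [8].

Run (5) in steady state. By Little's law, $N/p$ is the mean sojourn time of a typical job in the line. That sojourn time is distributed as $\sup_{j\ge0}(X_j-\Gamma(g_j))$, with three independent ingredients:

- $X_j$ is the time an empty line would need to clear this job and its $j$ predecessors if they arrived together.
- $g_j$ counts the Poisson interarrival intervals back to the $j$th predecessor, so $\mathbb Eg_j=j/p$.
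- $\Gamma$ is a two-sided standard Gamma process.

For $z\in\mathbb R^{J+1}$, let $\Psi(z)=\mathbb E\max_{0\le j\le J}(X_j-\Gamma(z_j))$. This function is Lipschitz. It is submodular, because the maximum is submodular and $\Gamma$ is nondecreasing. Stationarity of increments gives $\Psi(z+t\mathbf1)=\Psi(z)-t$.

Such a function is convex (cf. [13]). Indeed, after mollification its Hessian has nonpositive off-diagonal entries and zero row sums, so it is positive semidefinite. Jensen's inequality now gives $N/p\ge\Psi(0,1/p,\ldots,J/p)$. Letting $J\to\infty$ and multiplying all times by $p$ proves (10). By (6), $T$ is finite.

### B. An Identity for the Renewal Line

The interarrival time $\tau$ has Laplace transform $1/g(s)$, where $g(s)=(1+ps)^{1/p}$. Define
$$\psi(s)=\frac{g(s)-1}s=\int_0^1g'(ts)\,dt.$$
This function is nondecreasing, has $\psi(0)=1$, and is convex if $p\le1/2$. Since $A>1$, there is $\gamma>0$ with $\gamma+1/\psi(\gamma)=A$. Set
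$$\kappa=1/\psi(\gamma),\qquad d=1-\kappa\ge0,\qquad \nu=B-\kappa>\gamma.$$
Then $\gamma=1/x+d$, $\nu=1/y+d$ and $1/g(\gamma)=\kappa/A$.

The pairs $(W,W')$ of successive jobs' sojourn times at the two queues form a Markov chain. Denote its kernel by $\mathsf P$, and let $\pi_0=\mathrm{Exp}(\gamma)\otimes\mathrm{Exp}(\nu)$. Reich's theorem [14] states that, under Poisson input of rate $\kappa$, a job's two stationary sojourn times are independent exponentials of rates $A-\kappa$ and $B-\kappa$. So $\pi_0$ would be invariant if $\tau$ were $\mathrm{Exp}(\kappa)$.

Draw $(W,W')$ from $\pi_0$. Describe the state found by the next job by two numbers: the time until the first server clears, and the further time until the second clears. By memorylessness, there are three cases:

1. If $\tau<W$, the state has law $\pi_0$.
2. If $W\le\tau<W+W'$, the state is $(0,R)$ with $R\sim\mathrm{Exp}(\nu)$.
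3. Otherwise the line is empty.

The first two cases have probabilities $\mathbb Ee^{-\gamma\tau}$ and $\frac\gamma{\nu-\gamma}\mathbb E(e^{-\gamma\tau}-e^{-\nu\tau})$. The first probability is $\kappa/A$ under both Gamma and $\mathrm{Exp}(\kappa)$ interarrival times. The second is larger in the Gamma case by
$$\delta=\frac\gamma{\nu-\gamma}\Big(\frac\kappa B-\frac1{g(\nu)}\Big)=\frac{\kappa\gamma\nu}{B\,g(\nu)}\cdot\frac{\psi(\nu)-\psi(\gamma)}{\nu-\gamma}\ \ge0.\tag{11}$$
Hence $\pi_0\mathsf P-\pi_0=\delta(\pi_2-\pi_3)$, where $\pi_2$ and $\pi_3$ are the laws of the next job's sojourn times in cases 2 and 3. Summing gives
$$\pi_0\mathsf P^m-\pi_0=\delta\sum_{n=1}^m(\pi_2-\pi_3)\mathsf P^{n-1}.$$

We integrate $W+W'$ against both sides. On the left, the initial job delays job $m$ by at most its own sojourn time. Almost surely it causes no delay for large $m$, because clearing $m$ jobs takes time $m/A+o(m)$, while job $m$ arrives at time $m+o(m)$. Mean sojourn times from an empty start increase to $T$. By dominated convergence, the left side tends to $T-1/\gamma-1/\nu$.

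On the right, start an empty line with job 1 arriving at time zero. Let $I_n$ be the second server's total idle time before it starts job $n$. Initial work $R$ at that server delays job $n$ by exactly $(R-I_n)^+$, whose mean is $\nu^{-1}\mathbb Ee^{-\nu I_n}$. Therefore
$$T=\frac1\gamma+\frac1\nu+y\xi,\qquad\text{where }\ y\xi:=\frac\delta\nu\sum_{n\ge1}\mathbb Ee^{-\nu I_n}\ge0.\tag{12}$$

### C. The Main Term

Let $c=(1+p)/2$, $\eta_1=\bar c-d/\gamma$ and $\eta_2=\bar c-d/\nu\ge\eta_1$. Then $1/\gamma=x(c+\eta_1)$ and $1/\nu=y(c+\eta_2)$. Define
$$\ell(w)=\frac12+\frac1{e^w-1}-\frac1w .$$
This function is positive and increasing on $(0,\infty)$, since $\ell(0+)=0$ and $\ell'(w)=w^{-2}-(2\sinh(w/2))^{-2}>0$.

Take $w=\log g(\gamma)$, so that $\gamma=(e^{pw}-1)/p$. Since $d/\gamma=1/\gamma-1/(e^w-1)$,
$$\eta_1=\ell(w)-p\,\ell(pw)\ge(1-p)\,\ell(w)\ge0.\tag{13}$$
By (12) and $x\ge y$,
$$T\ge c(x+y)+y(\eta_1+\eta_2+\xi).$$
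With (10), this proves the lemma for $p>1/2$.

### D. The Additional Term

Let $p\le1/2$, so that $\bar c\ge1/4$. We must show that $\eta_1+\eta_2+\xi\ge1/36$.

By convexity of $\psi$, the difference quotient in (11) is at least $(\psi(\gamma)-1)/\gamma=d/(\kappa\gamma)$. Since $g(\nu)\le e^\nu$, this gives $\delta\ge\nu de^{-\nu}/B$.

The departure time of job $n$ is $I_n$ plus $n$ second-stage service times, and its mean is at most $n-1+T$. Hence $\mathbb EI_n\le T-1+n(1-1/B)$. Put $\zeta=\nu(1-1/B)=\nu/(By)$. Applying Jensen's inequality in (12) and summing the geometric series yields
$$\xi\ \ge\ \frac d\nu\,e^{-\nu T}\frac\zeta{e^\zeta-1}\ \ge\ (\bar c-\eta_2)\,e^{-\nu T}\Big(1-\frac\zeta2\Big),\tag{14}$$
where the last step uses $\ell(\zeta)\ge0$.

Suppose that $\eta_1+\eta_2+\xi<1/36$. By (13), $\ell(w)\le2\eta_1<1/36$. Since $\ell(0.4)>0.033$, we get $w<0.4$ and $\gamma\le e^w-1<1/2$.

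Let $v=\eta_2/(\bar c-\eta_2)$, so that $0\le v<1/8$. Then
$$\frac\nu\gamma=\frac{\bar c-\eta_1}{\bar c-\eta_2}\le1+v,$$
and so $\nu<9/16$. Since $B\le1+\nu$, we have $\zeta\le\nu^2/(1+\nu)<0.21$. Also $\nu y\le1/c\le2$, so (12) gives $\nu T\le2+v+1/18$.

Substitute these bounds into (14). Using $0.89\,e^{-2-1/18}>1/9$ and $e^{-v}\ge1-v$, we find
$$\xi\ge\tfrac19(\bar c-\eta_2)(1-v)=\tfrac19(\bar c-2\eta_2).$$
Thus $\xi+\eta_2\ge\bar c/9\ge1/36$, a contradiction. ∎

## Appendix B: Proofs Supporting Theorem 2

### A. Proof of Lemma 2

Let $k=\lfloor pn\rfloor$. Suppose $Y_n\le k$, and let $j=S_b(s)\le k$ at a minimizing $s$. Then $\tau_n$ precedes the $(k-j+1)$th point of $S_a$ after the $(j+1)$th point of $S_b$. For fixed $j$, that time is a sum of $k+2$ independent exponentials with rates at least $p+\sigma$, and it is independent of $\tau_n$.

A union bound over $j$ and a Chernoff bound with parameter $t=\sigma/2$ give
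$$\mathbb P(Y_n\le pn)\le(n+1)(1+t)^{-n}\Big(1+\frac t{p+t}\Big)^{pn+2}\le4(n+1)\exp\Big(nt^2\Big[\frac12-\frac1{p+t}\Big]\Big).$$
Since $p+t\le3/2$, the stated bound follows.

Almost surely, then, only finitely many $n$ satisfy $Y_n\le pn$, and the supremum defining $M$ is attained on $[0,p]$. Every slope of $M$ on this interval is one of those $n$. The Lipschitz constant of $N$ is therefore at most $\sum_nn\,\mathbb P(Y_n\le pn)\le C_0\sigma^{-6}$. ∎

### B. Proof of Lemma 3

Since $\sigma\le1/2$, constants depending on $H$ can be absorbed into powers of $\sigma$.

*Part (a).* Let $n_+$ be the largest maximizer of $p_+n-Y_n$. Maximizers at smaller shares are at most $n_+$. Two of the affine functions $pn-Y_n$ with $n\le L$ can cross only at a fraction with denominator at most $L$. So if $n_+\le L$, then $M$ is affine on $[p_-,p_+]$. In all cases,
$$\omega M(p_+)+\bar\omega M(p_-)-M(p)\le\omega\big(M(p_+)-M(p)\big)\le\omega\bar\omega Dn_+.$$
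The claim follows because, by Lemma 2,
$$\mathbb E[n_+\mathbf1\{n_+>L\}]\le\sum_{n>L}n\,\mathbb P(Y_n\le p_+n)=O\big(\sigma^{-6}e^{-\sigma^2L/48}\big).$$

*Part (b).* Write $M(p)=\sum_{n\ge1}V_n$, where
$$V_n=\max_{k\le n}(pk-Y_k)-\max_{k<n}(pk-Y_k).$$
Then $0\le V_n\le\mathbf1\{Y_n\le pn\}$. The variable $V_n$ depends on the cloud points only through those in $[0,\tau_n]$. Their likelihood is proportional to $b^Je^{-b\tau_n}$, where $J=S_b(\tau_n)$. Hence
$$\partial_b^2\,\mathbb EV_n=\mathbb E\big[V_n\big((J/b-\tau_n)^2-J/b^2\big)\big].$$
The factor multiplying $V_n$ has $L^2$ norm $O_H(n^2)$. By Cauchy–Schwarz and Lemma 2, this derivative is $O_H(n^{5/2}e^{-\sigma^2n/48})$, uniformly over regular triples. Summing the second differences over $n$ gives $O_H(\sigma^{-7}h^2)$.

*Part (c).* We first show that every regular triple satisfies
$$\mathbb P(M(p)=0)\ge\sigma^{C}.\tag{15}$$
Raising $p$ to $\max\{p,1/(2H)\}$ preserves regularity and cannot increase this probability. So assume $p\in[1/(2H),1]$. For integers $k\ge1$, let
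$$\mathcal E_k=\{Y_n-pn\ge-k\text{ for all }n\le k^2,\ \text{ and }\ Y_{k^2}-pk^2\ge k\}.$$

We claim that $\mathbb P(\mathcal E_k)\ge c_H>0$ uniformly. By monotonicity, it suffices to take $a=b=p$. For each fixed $k$, the event $Y_1\ge k^2+k$ gives a bound uniform in $p$. Along any sequence with $k\to\infty$ and $p\to p_0$, Donsker's theorem shows that $(Y_{\lfloor k^2t\rfloor}-pk^2t)/k$ converges weakly on $[0,1]$ to
$$\sqrt{p_0}\,\min_{s\le t}\{B_1(s)+B_2(t)-B_2(s)\}+p_0B_3(t),$$
where the $B_i$ are independent standard Brownian motions. With positive probability, this process stays above $-1$ and ends above $1$. Compactness of $[1/(2H),1]$ proves the claim.

By (4),
$$\mathbb P(M\le k)\ge c_H\,\mathbb P(M\le2k),\qquad \mathbb P(M=0)\ge\mathbb P(Y_1\ge2)\,\mathbb P(M\le1).$$
By (6) and Markov's inequality, $\mathbb P(M\le4/\sigma)\ge1/2$. Iterating the first inequality $\lceil\log_2(4/\sigma)\rceil$ times proves (15).

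Now add an independent Poisson process $S_h$ of rate $h$ to the cloud points, and denote the resulting variables by $Y'$ and $M'$. We claim that $Y_n'-Y_n$ is nondecreasing in $n$. Let $m$ and $m'$ be the running minima of $S_b-S_a$ and $S_b+S_h-S_a$, so that $Y'_n-Y_n=m'(\tau_n)-m(\tau_n)$. Take $t<t'$. If $m'(t')=m'(t)$, then $m'-m$ has not decreased, because $m$ is nonincreasing. Otherwise $m'(t')$ is attained after $t$, and
$$m'(t')-m(t')\ge S_h(t)\ge m'(t)-m(t).$$

The claim implies that
$$\Theta:=M(p')+M'(p)-M(p)-M'(p')\ge0.$$
To see this, let $n$ attain $M(p)$ and let $n'$ attain $M'(p')$. Use $\max(n,n')$ as a candidate in $M(p')$ and $\min(n,n')$ as a candidate in $M'(p)$. If $n\ge n'$, this gives $\Theta\ge(p'-p)(n-n')\ge0$. If $n<n'$, it gives $\Theta\ge(Y'_{n'}-Y_{n'})-(Y'_n-Y_n)\ge0$.

Finally, consider the event that the first three points of the four Poisson processes are, in order, a point of $S_h$, a point of $S_a$ and an arrival, and that $M(p')=0$ for the points after $\tau_1$. By (15), its probability is at least $ha(1+a+b+h)^{-3}\sigma^C$.

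On this event, $Y_1=0$, so $M(p)$ has a maximizer $n\ge1$ and $M(p')-M(p)\ge p'-p$. Also $Y'_1=1$, so (4) gives $M'(p')=M'(p)=0$. Thus $\Theta\ge p'-p$ on the event. Since $\mathbb E\Theta$ is the left side of (c), the result follows. ∎

## References

[1] D. Jeff and E. Modiano, "Delay optimization in a simple offloading system: Extended version," arXiv:2512.13810, 2025.

[2] D. Jeff and E. Modiano, "Optimal service mode assignment in a simple computation offloading system: Extended version," arXiv:2509.18356, 2025.

[3] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[4] E. Altman, B. Gaujal, and A. Hordijk, "Balanced sequences and optimal routing," *J. ACM*, vol. 47, 2000.

[5] B. Gaujal, E. Hyon, and A. Jean-Marie, "Optimal routing in two parallel queues with exponential service times," *Discrete Event Dyn. Syst.*, vol. 16, 2006.

[6] B. Gaujal and E. Hyon, "Optimal routing policies in deterministic queues in tandem," in *Proc. WODES*, 2002.

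[7] J. Anselmi, B. Gaujal, and T. Nesti, "Control of parallel non-observable queues: Asymptotic equivalence and optimality of periodic policies," *Stochastic Systems*, vol. 5, 2015.

[8] J. Anselmi and B. Gaujal, "The price of forgetting in parallel and non-observable queues," *Performance Evaluation*, vol. 68, 2011.

[9] M. Konovalov and R. Razumchik, "Improving routing decisions in parallel non-observable queues," *Computing*, vol. 100, 2018.

[10] R. R. Weber, "The interchangeability of ·/M/1 queues in series," *J. Appl. Probab.*, vol. 16, 1979.

[11] P. Bak, "Commensurate phases, incommensurate phases and the devil's staircase," *Rep. Prog. Phys.*, vol. 45, 1982.

[12] M. B. Combé and O. J. Boxma, "Optimization of static traffic allocation policies," *Theoret. Comput. Sci.*, vol. 125, 1994.

[13] M. Marinacci and L. Montrucchio, "On concavity and supermodularity," *J. Math. Anal. Appl.*, vol. 344, 2008.

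[14] E. Reich, "Waiting times when queues are in tandem," *Ann. Math. Statist.*, vol. 28, 1957; "Note on queues in tandem," ibid., vol. 34, 1963.
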